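# Distributed CTL\* Synthesis via LTL Synthesis: A Trichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the architectures in which CTL\* synthesis reduces to LTL synthesis by adding hidden outputs. Our systems are synchronous and finite-state, every process has a visible output, and no process reads the hidden ones. Reductions are exact: after hiding, the models of the LTL formula have precisely the behaviours allowed by the original specification. There are three cases. If one process reads all observed inputs, then CTL\* reduces to LTL, as is known for a single process, but some decidable properties do not. If no input reaches all processes and no process is reached by all observed inputs, then LTL with hidden outputs expresses *exactly the recursively enumerable properties*. For a fixed architecture of this kind, every logic of computation trees with decidable model checking reduces to LTL with linear blow-up of the formula. In every other architecture, a simple CTL formula has no exact reduction of any size. We also show that, for a single finite-state process with at least one input, every recursively enumerable property reduces exactly to HyperLTL with two universal quantifiers.

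## 1 Introduction

Reactive synthesis asks for a system that meets a temporal specification whatever its environment does. The question goes back to Church [5]. Pnueli and Rosner solved it for LTL [19]. Kupferman and Vardi solved it for CTL\*, also under incomplete information [17]. An LTL formula constrains each execution separately. A CTL\* formula [9] can also demand that certain executions remain possible, for example that a reset is always reachable.

Bloem, Schewe and Khalimov [4] showed that synthesis can remove this difference. They give the system *hidden outputs* that point along the witnesses of existential path quantifiers, and they check these pointers in LTL. Their system is a single process that sees every input, so it knows where to point.

In a distributed system [20], a witness may depend on a global history that no process knows. This raises two questions. In which architectures does the reduction survive? And how much can LTL express with the help of hidden outputs?

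We study both questions for synchronous finite-state systems in which every process has a visible output. Each process may get new outputs that nobody reads. An LTL formula *encodes* a property if its models, with the new outputs erased, have exactly the behaviours in that property. Equivalently, the formula can replace the property in any conjunction with further LTL requirements without changing realisability (Lemma 2).

Call an input *observed* if some process reads it. It *reaches* a process if its value can be passed to that process along the connections of the architecture. Our main result is the following classification.

| Architecture | Condition | What LTL encodes |
|---|---|---|
| centralised | some process reads all observed inputs | all of CTL\*, but not all decidable properties |
| separated | no input reaches all processes, and no process is reached by all observed inputs | exactly the recursively enumerable properties |
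| mixed | neither of the above | not even all of CTL |

Thus two isolated processes, each with an input of its own, can be made to satisfy any recursively enumerable property by an LTL specification. Give them one additional shared input, and CTL is out of reach.

The encoding for separated architectures works as follows. The hidden outputs publish a description of the *whole system*, repeated periodically. LTL cannot compare one period with the next, because the period is unbounded. But two processes that are blind to each other's inputs can be forced to echo those inputs one period later. Echoes provide memory, and with memory a process can be forced to run a model checker on the published description. Finally, the environment copies a piece of one process's behaviour to a second process, which compares it with the description. The first process cannot tell which piece is copied, so it has to follow the description throughout.

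For mixed architectures we use a splicing argument. The processes cannot record enough about a global history to certify that a witness exists. We exploit this to join correct behaviours into an incorrect one that the LTL formula still accepts. This excludes exact encodings. It does not exclude translations that preserve only the yes/no answer for a complete specification.

It is known that processes with incomparable information can be forced to simulate machines [18, 20]. Finkbeiner and Schewe characterised the architectures with undecidable synthesis [11]. Berwanger and van den Bogaard used chains of indistinguishable plays to characterise the context-sensitive languages [2]. Our echo constraints use the same kind of chain. The new step is to leave the visible behaviour free and make the simulated machine verify *that behaviour*, using only finite-state processes. The resulting theorem resembles classical results on finite descriptions with auxiliary symbols, in logic [8] and in symbolic dynamics [16]. The positive part of the centralised case is standard, and we include it for completeness. Our negative results use the discrepancy method of Babai, Nisan and Szegedy [1].

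The separated case also has a consequence for a single process. Two universal trace quantifiers suffice to express distributed synthesis in HyperLTL [10]. Existential trace quantifiers are usually removed by supplying strategies for them [7], which is incomplete. For model checking, prophecies built for the given system restore completeness [3]. We obtain an exact translation of finite-state synthesis for all of HyperLTL into the fragment with two universal quantifiers. It depends on the specification alone.

Section 2 fixes the model. Section 3 gives the encodings, and Section 4 proves the impossibility results and completes the classification. Section 5 lists the remaining questions.

## 2 Definitions

Time starts at $0$, and Boolean values are written $0$ and $1$. For a word over $2^X$ and a variable $x\in X$, the *$x$-track* is the sequence of values of $x$. All systems in this paper are finite-state.

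### 2.1 Architectures

An *architecture* $\mathcal A$ has a finite nonempty set $P$ of processes and a finite set $I$ of inputs. Each process $p$ writes a finite nonempty set $O_p$ of outputs. These sets are disjoint from each other and from $I$, and their union is $O$. Process $p$ reads a set $R_p\subseteq (I\cup O)\setminus O_p$. The set of *observed* inputs is $J=I\cap\bigcup_p R_p$.

Draw an edge from $p$ to $q$ if $q$ reads an output of $p$. An input $x$ *reaches* $p$ if there is a path, possibly empty, from a reader of $x$ to $p$. Let $J_p$ be the set of inputs that reach $p$. The architecture is

- *centralised* if $J\subseteq R_p$ for some $p$;
- *separated* if $\bigcap_p J_p=\emptyset$ and $J_p\ne J$ for every $p$;
- *mixed* otherwise.

The three classes are disjoint, and graph reachability decides between them.

*Example 1.* Let $p$ read only the input $x$, and let $q$ read only the input $y$. This architecture is separated. It becomes centralised if $p$ also reads $y$. It becomes mixed if both processes read a third input, or if we add a process that reads only the outputs of $p$ and $q$.

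### 2.2 Systems and Trees

A *system* $M$ consists of a finite Moore machine $M_p$ for each process $p$, with inputs $R_p$ and outputs $O_p$. At each time, every machine writes the outputs determined by its state. It then reads the current values of $R_p$ and changes state.

An infinite input sequence thus determines a unique *trace* over $2^{I\cup O}$. The *computation tree* of $M$ maps each $u\in(2^I)^*$ to the outputs written at time $|u|$ after the inputs $u$.

The *local variables* of a process are those that it reads or writes.

**Lemma 1.** *If the inputs of two traces agree on $J_p$, then the states and the local variables of $p$ agree at all times.*

*Proof.* The processes with a path to $p$ read only inputs in $J_p$ and each other's outputs. Apply induction on time to this set of processes. ∎

### 2.3 Logics and Automata

We use LTL and CTL\* with inputs as in [4]. A system satisfies an LTL formula if all its traces do. It satisfies a CTL\* formula if the root of its computation tree does. A formula is *realisable* if some system satisfies it. We need three standard facts.

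- **(F1)** Every first-order sentence about infinite words, using the order and a unary predicate for each variable, can be effectively translated into LTL [14].
- **(F2)** LTL defines $\omega$-regular languages. These are closed under complement and projection, and are recognised by deterministic parity automata [21].
- **(F3)** View a tree $(2^J)^*\to 2^O$ as a computation tree that ignores the inputs outside $J$. For each CTL\* formula one can construct a nondeterministic parity tree automaton that accepts exactly those trees of this form that satisfy the formula [17]. If an accepted tree is generated by a finite Moore machine, then so is some accepting run, by memoryless determinacy [21].

### 2.4 Hidden Outputs and Encodings

To add *hidden outputs* $H=\bigcup_p H_p$, we let each process $p$ also write a finite set $H_p$ of fresh variables. The sets $R_p$ do not change. Erasing $H$ from such an *extended system* therefore gives a system for the original architecture. We call its computation tree the *visible tree*.

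For an LTL formula $\Psi$ over $I\cup O\cup H$, let $[\![\Psi]\!]$ be the set of visible trees of the extended systems that satisfy $\Psi$.

A *property* is a set of computation trees of systems. A CTL\* formula defines the property consisting of those trees that satisfy it. The formula $\Psi$ *encodes* the property $[\![\Psi]\!]$.

A property is *recursively enumerable* (r.e.), or *decidable*, if the set of systems whose trees belong to it is. Every $[\![\Psi]\!]$ is r.e.: given a system, search for an extended system that satisfies $\Psi$ and has the same visible tree.

*Example 2.* For an output $g$, the formula $\mathsf{AG}\,\mathsf{EF}\,g$ has an encoding in every architecture. One process proposes a value $h_x$ for each input $x$, and we require
$$\mathsf{FG}\bigwedge_{x\in I}(x\leftrightarrow h_x)\ \to\ \mathsf{GF}\,g .$$
This is sound, because the environment can follow the proposals from any node. Conversely, let a system satisfy $\mathsf{AG}\,\mathsf{EF}\,g$. Treating its reachable states one after another, we build a single nonempty input word that passes through $g$ from each of them. The process proposes this word periodically.

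Encodings are what is needed to use a reduction inside a larger specification.

**Lemma 2.** *An LTL formula $\Psi$ encodes a CTL\* formula $\Phi$ iff the following holds. For every LTL formula $\xi$ over $I\cup O$ and hidden outputs disjoint from those of $\Psi$, the formula $\Phi\wedge\mathsf A\xi$ is realisable exactly when $\Psi\wedge\xi$ is.*

*Proof.* Two extended systems with the same visible tree can be run in parallel, process by process. Hence $[\![\Psi\wedge\xi]\!]=[\![\Psi]\!]\cap[\![\xi]\!]$. Also, $\Phi\wedge\mathsf A\xi$ is realisable iff $[\![\xi]\!]$ contains a tree satisfying $\Phi$. This proves the direction from left to right.

For the converse, fix a system $M$. Let hidden outputs hold the states of its machines, and let $\xi$ describe their initial states, transitions and outputs. Then $[\![\xi]\!]$ consists of the tree of $M$ alone. So this tree satisfies $\Phi$ iff it belongs to $[\![\Psi]\!]$. ∎

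## 3 Converting Specifications to LTL

We first treat centralised architectures. Then we build the encoding for separated architectures in five steps, and discuss its size and its consequence for HyperLTL.

### Centralised Architectures

Let $r$ read all of $J$, and take the automaton from (F3). The hidden outputs of $r$ name a transition $(q,o,(q_d)_{d\in 2^J})$ of this automaton. The LTL formula requires that

- the first transition starts in the initial state;
- $o$ is always the current visible output;
- the next transition starts in $q_d$, where $d$ is the current observed input;
- the sequence of states satisfies the parity condition.

The hidden outputs of any model form an accepting run on its visible tree. Conversely, if a system satisfies the CTL\* formula, then a finite Moore machine over $J$ generates an accepting run, and $r$ can execute that machine. We obtain the following variant of the result of [4].

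**Proposition 3.** *In a centralised architecture, one can construct an LTL encoding of every CTL\* formula.*

### LTL Encoding for Separated Architectures

Fix a separated architecture $\mathcal A$. We introduce hidden outputs and constraints, whose conjunction will be called $\Psi_{\mathcal A}$. The claims in each step concern any extended system that satisfies the constraints introduced so far. All constraints are first-order conditions on a single trace, so (F1) turns them into LTL.

*Programs* are bit strings for a fixed universal Turing machine, chosen so that a program can include a string constant at linear cost. We use standard prefix-free codes $\langle e\rangle$ for programs and $\langle M\rangle$ for systems, with $|\langle e\rangle|=O(|e|)$. The code $\langle M\rangle$ lists the transition and output tables of the machines. States are numbered consecutively from $0$, which is the initial state.

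**Step A (a common clock).** Every process gets its own copies of two hidden outputs, $\mathit{tick}$ and $\mathit{code}$. We require that all copies of $\mathit{tick}$ are always equal, and likewise for $\mathit{code}$.

These common values do not depend on the inputs. Indeed, each input $x$ fails to reach some process. By Lemma 1, changing the $x$-track does not change the copies of that process, and so it changes none of the copies. We can pass between any two input sequences by changing one track at a time.

We require $\mathit{tick}$ to hold at time $0$ and infinitely often. Each tick starts a *block*. The blocks are numbered $0,1,\dots$, and their lengths $L_0,L_1,\dots$ are the same in all traces.

For a variable $a$, let $a[i]$ be the number that $a$ spells in block $i$, least significant bit first. The conditions $a[i]=0$, $a[i]=b[i]$ and $a[i]=b[i]+1$ are first-order. For example, the last one says that at some position of the block $(a,b)=(1,0)$, that $(a,b)=(0,1)$ at all earlier positions, and that $a=b$ at all later ones. Our constraints will compare numbers only within a block.

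**Step B (echoing an input).** We need pairs of processes that are blind to each other's inputs.

**Lemma 4.** *For every process $r$ there are inputs $x,y$, a reader $p$ of $x$, and a reader $q$ of $y$, such that $x\notin J_q$ and $y\notin J_p\cup J_r$.*

*Proof.* Choose $r'$ such that $J_{r'}\supseteq J_r$ and $J_{r'}$ is maximal under inclusion. Choose $y\in J\setminus J_{r'}$ and a reader $q$ of $y$. Since $y\in J_q$, maximality gives some $x\in J_{r'}\setminus J_q$. Let $p$ be a reader of $x$ with a path to $r'$. Then $J_p\subseteq J_{r'}$, so $y\notin J_p\cup J_r$. ∎

Fix such a choice for each $r$. We call $y$ the *probe* of $r$, and $q$ its *auditor*. Give $p$ a fresh hidden output $\tilde x$, give $q$ a fresh hidden output $\tilde y$, and require for every block $i$:
$$
\begin{aligned}
x[i]=0\ &\to\ \tilde x[i+1]=0, &&(1)\\
y[i]=x[i]\ &\to\ \tilde y[i+1]=\tilde x[i+1], &&(2)\\
x[i]=y[i]+1\ &\to\ \tilde x[i+1]=\tilde y[i+1]+1, &&(3)\\
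x=1\text{ throughout block }i\ &\to\ \tilde x=1\text{ throughout block }i+1. &&(4)
\end{aligned}
$$

**Lemma 5.** *In every trace, $\tilde x[i+1]=x[i]$ and $\tilde y[i+1]=y[i]$ for all $i$. All blocks have the same length $L$.*

*Proof.* Fix $i$. For $j<2^{L_i}$, let $X(j)$ state that every trace with $x[i]=j$ has $\tilde x[i+1]=j$. Define $Y(j)$ likewise. Constraint (1) gives $X(0)$.

Assume $X(j)$, and take a trace with $y[i]=j$. Change $x$ so that $x[i]=j$. This leaves $\tilde y$ unchanged, because $x\notin J_q$. By (2), $\tilde y[i+1]=j$. Thus $Y(j)$ holds.

Assume $Y(j)$, and take a trace with $x[i]=j+1$. Change $y$ so that $y[i]=j$. This leaves $\tilde x$ unchanged, because $y\notin J_p$. By (3), $\tilde x[i+1]=j+1$. Thus $X(j+1)$ holds.

The first claim follows by induction. Constraint (4) now gives $2^{L_i}-1=2^{L_{i+1}}-1$. ∎

From now on we identify $a[i]$ with a word of $L$ bits.

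**Step C (delaying any local variable).** Let $a$ be a local variable of a process $r$, possibly a hidden one, and let $y$ be the probe of $r$. We can give $r$ a hidden output $a^{-1}$ and require
$$a^{-1}[0]=0,\qquad y[i]=a[i]\ \to\ a^{-1}[i+1]=\tilde y[i+1]\quad\text{for all } i. \tag{5}$$

Then $a^{-1}[i+1]=a[i]$ in *every* trace. To see this, change $y$ so that $y[i]=a[i]$. Neither $a$ nor $a^{-1}$ changes, because $y\notin J_r$. Now apply (5) and Lemma 5.

Repeating the construction gives outputs $a^{-j}$ of $r$ that show $a$ with a delay of $j$ blocks. Whenever we use such an output, we add its constraints. We will use only finitely many.

We require $\mathit{code}^{-1}[i]=\mathit{code}[i]$ for all $i\ge1$. So $\mathit{code}$ spells the same word $W\in\{0,1\}^L$ in every block of every trace.

**Step D (computing).** Let $V$ be a deterministic linear bounded automaton: a Turing machine that stays on the cells of its input and can detect the first and the last cell. Suppose that its input tracks are displayed by hidden outputs of a process $q$. Suppose also that each trace has at most one *start block*, selected by a first-order condition on what $q$ has read in earlier blocks.

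Give $q$ a tuple $\mathit{cell}$ of hidden outputs that encodes a tape symbol and, optionally, a control state. One block of $\mathit{cell}$ then holds a configuration of $V$. We require the following.

- Before the start block, $\mathit{cell}$ is zero.
- In the start block, it holds the initial configuration for the input displayed in that block.
- In every later block, it holds the successor of the configuration displayed by $\mathit{cell}^{-1}$. A halting configuration is its own successor.

The last condition is first-order, because each new cell depends on at most three adjacent old cells and on the block boundaries. By Step C, the blocks spell the computation of $V$. So "$V$ accepts" is expressed by saying that an accepting state eventually appears in $\mathit{cell}$. We say that $q$ *runs* $V$.

As a first use, let one process run an automaton $V_0$ on $W$, starting in block $0$. This automaton checks that
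$$W\in\langle e\rangle\langle M\rangle 0^*$$
for some program $e$ and system $M$. It then simulates $e$ on $\langle M\rangle$, and accepts if $e$ accepts within the available space. We require that $V_0$ accepts.

The processes have now published a system $M$ that $e$ accepts. It remains to make them behave like $M$.

**Step E (auditing).** Fix a process $r$, with probe $y$ and auditor $q$. Give $r$ a hidden output $s$, and require $s[0]=0$. The number $s[i]$ is meant to be the state of $M_r$ at the beginning of block $i$.

The *record* of block $i$ consists of the words $a[i]$ for $a\in R_r\cup O_r$, followed by $s[i]$ and $s[i+1]$. It has $d=|R_r|+|O_r|+2$ components. In block $i+1$, it is displayed by the outputs $a^{-1}$ for $a\in R_r\cup O_r$, followed by $s^{-1}$ and $s$. Call these outputs $b_1,\dots,b_d$. They all belong to $r$.

The record is *correct* if $M_r$, started in state $s[i]$ and fed the recorded values of $R_r$, writes the recorded values of $O_r$ and ends in state $s[i+1]$. Given $W$ and a record, correctness can be decided in deterministic linear space, by one table lookup per position. Let $V_r$ be a linear bounded automaton that does so.

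The environment selects a record and transmits it on $y$. If $i$ is the first block with $y[i]\ne0$, let $h=i+d+1$ be the start block. The auditor runs $V_r$ on
$$W,\ y^{-1}[h],\ \dots,\ y^{-d}[h].$$
We require acceptance whenever the transmission is faithful:
$$\text{the start block } h \text{ exists and } \bigwedge_{j=1}^d y^{-j}[h]=b_j^{-d}[h]\quad\to\quad V_r\text{ accepts}. \tag{6}$$
Here the outputs $y^{-j}$ belong to $q$, and the outputs $b_j^{-d}$ belong to $r$.

Doing this for every $r$ completes $\Psi_{\mathcal A}$. For a program $e$, let $\theta_e$ say that block $0$ of $\mathit{code}$ begins with $\langle e\rangle$. Written with nested $\mathsf X$ operators, $\theta_e$ has size $O(|e|)$.

**Soundness.** Let an extended system satisfy $\Psi_{\mathcal A}\wedge\theta_e$. By Step D, its word $W$ describes a system $M$ that $e$ accepts.

Take any trace, process $r$ and block $i$. Replace the track of the probe $y$ by one that is zero before block $i$, is nonzero in block $i$, and satisfies
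$$y[i+d+1-j]=b_j[i+1]\qquad(j=1,\dots,d).$$
By Lemma 1, no local variable of $r$ changes. In the new trace the start block is $h=i+d+1$, and $y^{-j}[h]=b_j[i+1]=b_j^{-d}[h]$. By (6), the record of block $i$ is correct. It is the same record as in the original trace.

So all records in all traces are correct. Since $s[0]=0$, each process $r$ writes what $M_r$ would write on the values that it reads. By induction on time, the visible part of every trace is the trace of $M$ on the same inputs. The visible tree is therefore the tree of $M$.

**Completeness.** Let $e$ accept $\langle M\rangle$. Pad $\langle e\rangle\langle M\rangle$ with zeros to a word $W$ that is long enough for $V_0$ to accept and for every state number to fit into $L=|W|$ bits.

Each process $p$ runs $M_p$, counts time modulo $L$, and stores a bounded number of recent blocks of its local variables. It writes $\mathit{tick}$ and $W$ periodically, and gives every other hidden output its intended value. A finite Moore machine can do this, for the following reasons. Echoes, delayed copies, start blocks and successor configurations are determined by earlier blocks. The number $s[i]$ is known when block $i$ begins. An initial configuration is computed letter by letter from other outputs of the same process.

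Constraints (1)–(5) hold because all echoes and delays are faithful. Constraint (6) holds because every record is correct. The remaining constraints hold by construction.

Hence $[\![\Psi_{\mathcal A}\wedge\theta_e]\!]$ is the set of trees of the systems accepted by $e$. Together with the observation in Section 2.4 that encoded properties are r.e., this proves the theorem.

**Theorem 6.** *In a separated architecture $\mathcal A$, a property of finite-state systems has an LTL encoding iff it is recursively enumerable. If a program $e$ accepts exactly the systems with the property, then $\Psi_{\mathcal A}\wedge\theta_e$ is an encoding. The formula $\Psi_{\mathcal A}$ and the hidden outputs depend only on $\mathcal A$, and $|\theta_e|=O(|e|)$.*

### Complexity

Fix a separated architecture and a logic of computation trees with decidable model checking. Examples are CTL\*, the $\mu$-calculus, HyperLTL and HyperCTL\* [6]. For a formula $\Phi$, let $e$ consist of a model checker and the text of $\Phi$. The encoding then has size linear in the bit length of $\Phi$, and uses a constant number of hidden outputs.

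The systems can grow much more. Our extended machines have $2^{O(L)}$ states, where $L$ must accommodate the program, the system and the model checker's workspace. For CTL\*, model checking takes polynomial space, so the bound is exponential in a polynomial of $|\Phi|+|\langle M\rangle|$.

The theorem gives no decision procedure, since synthesis in separated architectures is undecidable. It does turn any search procedure that is complete for finite-state LTL models, such as bounded synthesis [12], into a complete one for each of these logics.

### One Process and Two Traces

A HyperLTL formula $\forall\pi\forall\pi'.\,\psi$ requires an LTL formula $\psi$ to hold on every pair of traces. Each occurrence of a variable in $\psi$ refers to one of the two traces. Hidden outputs and encodings are defined as before.

Consider a single process $p$ that reads $I\ne\emptyset$ and writes $O$, and an r.e. property of its trees. Add a process $q$ that reads only a fresh input $y$ and writes a dummy output. This architecture is separated. By Theorem 6, some $\Psi$ encodes "the machine of $p$ has the property".

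Fix $x\in I$. Obtain $\psi$ from $\Psi$ by evaluating the variables of $p$ on $\pi$, evaluating the outputs of $q$ on $\pi'$, and replacing $y$ by the value of $x$ on $\pi'$. All outputs outside $O$ become hidden outputs of the single process.

A distributed model of $\Psi$ gives a model of $\forall\pi\forall\pi'.\,\psi$: run both machines, feeding $x$ to the machine of $q$. Conversely, take two copies of a model of $\forall\pi\forall\pi'.\,\psi$. Use the first as $p$, keeping the outputs of $p$. Use the second as $q$, keeping the outputs of $q$, with $x$ set to $y$ and the other inputs set to $0$. The result satisfies $\Psi$. Both constructions preserve the visible tree of $p$.

**Corollary 7.** *For a single finite-state process that reads all inputs, of which there is at least one, every r.e. property is encoded by a HyperLTL formula with prefix $\forall\forall$. For fixed $I$ and $O$, every HyperLTL or HyperCTL\* formula has such an encoding of size linear in its bit length.*

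## 4 Limits of Hidden Outputs

What goes wrong in the remaining architectures? Let $\mathit{all}$ be the conjunction of all visible outputs, and consider the CTL formula
$$\Phi_{\mathrm{again}}=\neg\mathsf E\big[\neg\mathit{all}\ \mathsf U\ (\mathit{all}\wedge\mathsf{AX}\,\mathsf{AG}\,\neg\mathit{all})\big].$$
It says that when $\mathit{all}$ holds for the first time, it is possible for it to hold again. We show that no mixed architecture has an encoding of this formula.

Unobserved inputs affect no output, and the properties in this section do not mention them. We can therefore quantify them universally in a proposed encoding. By (F2), we may assume that $I=J$ and that the encoding $\Psi$ is given by a deterministic parity automaton with state set $Q$. Put $k=|J|$.

### A Counting Lemma

For $w\in(2^J)^t$, let $\#w$ be the number of letters of $w$ equal to $J$. We need to know that functions that each miss one track reveal almost nothing about $\#w$ modulo $m$. This is the discrepancy bound for the generalised inner product [1, 15]. We include the calculation.

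**Lemma 8.** *Let $k,m,B\ge1$. For all sufficiently large $t$ the following holds. Suppose that $f_1,\dots,f_d$ are functions on $(2^J)^t$, each independent of some track, and that the tuple $(f_1,\dots,f_d)$ takes at most $B$ values. Then there are words $w_0,\dots,w_{m-1}$ with the same tuple of values and with $\#w_j\equiv j\pmod m$.*

*Proof.* Some level set $S$ of the tuple has density at least $1/B$. Its indicator is a product $\prod_{x\in J}g_x$, where $g_x$ is $\{0,1\}$-valued and independent of the $x$-track.

Let $\zeta\ne1$ be an $m$-th root of unity. Apply the Cauchy–Schwarz inequality once for each $x$, removing the factors $g_x$ and duplicating the $x$-track. This gives
$$\Big|\mathbb E_w\,\mathbf 1_S(w)\,\zeta^{\#w}\Big|^{2^k}\le\ \mathbb E_{w^0,w^1}\prod_{\varepsilon\in\{0,1\}^J}\zeta^{(-1)^{|\varepsilon|}\#w^\varepsilon}.$$
Here $w^0,w^1$ are independent and uniform, and $w^\varepsilon$ takes its $x$-track from $w^{\varepsilon_x}$.

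The total exponent on the right is $\sum_{i<t}\prod_{x\in J}(w^0_{x,i}-w^1_{x,i})$. Its summands are independent. Each takes the values $1$ and $-1$ with probability $2^{-k-1}$ each, and is $0$ otherwise. So the right side equals $\big(1-2^{-k}(1-\operatorname{Re}\zeta)\big)^t$, which tends to $0$.

The density of $\{w\in S:\#w\equiv j \pmod m\}$ is therefore
$$\frac1m\sum_{\zeta^m=1}\zeta^{-j}\,\mathbb E_w\,\mathbf 1_S(w)\,\zeta^{\#w}\ \ge\ \frac1{mB}-o(1).$$
The error bound does not depend on the functions. For large $t$, the density is positive for every $j$. ∎

### Common Setup for Mixed Architectures

In a mixed architecture, some input reaches every process, or some process is reached by every input. Since no process reads all inputs, $k\ge2$ and $|P|\ge2$.

In the systems below, each process writes the same bit on all its visible outputs. During the first $n$ steps, all processes write $0$ while the environment supplies a word
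$$u\in U=(2^J)^n.$$
Each process stores its *view* of $u$, meaning the tracks of the inputs that it reads. There are $2^{kn}$ words, but each process has at most $2^{(k-1)n}$ views. Let $v_0,v_1,\dots$ be a periodic enumeration of $U$.

To *flood* some data, the processes speak in turn on a fixed schedule while the others write $0$. Each speaker sends, in a fixed-length format, the part of the data that it has learnt so far. After $|P|$ passes, data known to the readers of $x$ is known to every process that $x$ reaches. The formula $\mathit{all}$ never holds during flooding.

Suppose, for a contradiction, that $\Psi$ encodes $\Phi_{\mathrm{again}}$.

### An Input That Reaches Every Process

Let $z$ reach every process. For each $\sigma:U\to\{0,1\}$, define a system $M_\sigma$ that continues as follows.

1. At time $n$, every process writes $1$. Let $b$ be the value of $z$ at that time.
2. The processes flood $b$. All of them know it at time $n+\ell$, where $\ell$ depends only on the architecture.
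3. At each time $i\ge n+\ell$, a process writes $1$ iff $\sigma(v_i)=b$ and $v_i$ agrees with its view of $u$.

Thus $\mathit{all}$ first holds at the node $u$. Every input has a reader, so $\mathit{all}$ holds again iff $b=\sigma(u)$. Both values of $b$ are still possible at $u$. Hence $M_\sigma$ satisfies $\Phi_{\mathrm{again}}$, and some extended system $N_\sigma$ with the same visible tree satisfies $\Psi$.

Before time $n+\ell$, the visible traces do not depend on $\sigma$. In these traces, each process can read $O(2^{(k-1)n})$ different sequences of length less than $n+\ell$. Let the *fingerprint* of $\sigma$ list the hidden outputs of each process of $N_\sigma$ after each such sequence.

There are $2^{O(2^{(k-1)n})}$ fingerprints and $2^{2^{kn}}$ functions $\sigma$. For large $n$, two different functions $\sigma,\sigma'$ have the same fingerprint. Exchanging them if necessary, choose $u$ with $\sigma(u)=1$ and $\sigma'(u)=0$.

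Now let each process run its machines from $N_\sigma$ and $N_{\sigma'}$ in parallel, and decode $b$ from the flooding. Before time $n+\ell$, the two machines write the same values. From then on, the process follows $N_\sigma$ if $b=0$, and $N_{\sigma'}$ if $b=1$.

Every trace of this finite system is a trace of $N_\sigma$ or of $N_{\sigma'}$, so the system satisfies $\Psi$. But after $u$, neither value of $b$ makes $\mathit{all}$ hold again. This is a contradiction.

### A Process That Every Input Reaches

Let $J_r=J$. There may now be no event that all processes can learn about, so only some of them can take part in a splice. Call a process $p$ *informed* if $J_p=J$. We put all functions $\sigma$ into one system and let the environment select among them in a way that the uninformed processes cannot follow.

**The system.** Let $\Gamma$ be a set of $2|Q|$ symbols, called *choices*. From time $n$ on, divide time into rounds $0,1,\dots$ of length $\ell$. Assign distinct $\ell$-bit patterns to the symbols $0$, $1$, $\mathsf{stop}$ and the choices. The *summary* of an input in a round is the symbol whose pattern it shows, or $\bot$ if there is none.

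A round in which all summaries are $0$ or $1$ represents a letter of $2^J$. A round in which all summaries equal the same symbol is denoted by that symbol.

The first step of each round is a *vote*. In the other steps, the processes flood the summaries of the previous round, if there is one. We fix an $\ell$ that is large enough for this, depending only on the architecture and $|Q|$. At the vote of round $i$, process $p$ then knows the summaries of $J_p$ for all rounds up to $i-2$.

Let $m=|\Gamma|^{|U|}$, and fix a bijection between residues modulo $m$ and functions $U\to\Gamma$. For $w\in(2^J)^*$, let $\sigma_w$ be the function that corresponds to $\#w\bmod m$.

A process *objects* in the vote of round $i$ if it reads an input $x$ such that $x$ showed a choice in some round up to $i-2$, and the $x$-tracks of $u$ and $v_i$ differ. A process other than $r$ writes $1$ in a vote iff it does not object. Process $r$ writes $1$ iff it does not object and the rounds $0,\dots,i-2$

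- **(a)** are exactly $w\cdot\mathsf{stop}$ for some $w\in(2^J)^*$; or
- **(b)** begin with $w\cdot\mathsf{stop}\cdot{*}\cdot c$, where $w\in(2^J)^*$, the round $*$ is arbitrary, and $c=\sigma_w(v_i)$.

This system is finite-state, since $r$ needs to remember only $\#w\bmod m$ about $w$.

If $\mathit{all}$ ever holds, then the rounds begin with some $w\cdot\mathsf{stop}$. In that case it first holds at the vote of round $|w|+2$, where (a) applies and nobody objects. Any later occurrence requires (b). Then every input has shown a choice, so nobody objects iff $v_i=u$. Therefore
$$\mathit{all}\text{ holds again}\iff\text{round }|w|+2\text{ is the choice }\sigma_w(u). \tag{7}$$
At the vote of round $|w|+2$, the inputs of that round are still open. So the system satisfies $\Phi_{\mathrm{again}}$. Let $N$ be an extended system with the same visible tree that satisfies $\Psi$.

**Histories that the uninformed processes confuse.** For $w\in(2^J)^t$, let $\hat w$ be the input word consisting of the $t+2$ rounds $w\cdot\mathsf{stop}\cdot0$. Put $\tau=n+(t+2)\ell$, which is the length of $u\hat w$.

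For an uninformed process $q$, let $f_q(w)$ be the function that maps $u\in U$ to the state of $q$ in $N$ after $u\hat w$. By Lemma 1, $f_q$ is independent of some track of $w$. The number of its values is bounded independently of $t$.

Lemma 8 gives a length $t$ and, for every $\sigma:U\to\Gamma$, a word $w_\sigma$ that selects $\sigma$, with the following property. For each $u$, the states of the uninformed processes after $u\hat w_\sigma$ do not depend on $\sigma$.

**Fingerprints.** No choice occurs in $\hat w_\sigma$. Hence the visible outputs along $u\hat w_\sigma$ do not depend on $u$, and the state of a process at time $\tau$ depends only on $\sigma$ and on its view of $u$. Let the fingerprint of $\sigma$ list

1. for each $u$, the state of the automaton $\Psi$ after the length-$\tau$ trace of $N$ on $u\hat w_\sigma$;
2. for each informed $p$, each view of $u$, and each word $\rho$ over $2^{R_p}$ of length less than $2\ell$, the visible and hidden outputs of $p$ after reading $\rho$ from its state at time $\tau$.

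The second part takes at most $C\cdot2^{(k-1)n}$ bits, where $C$ depends only on the architecture and $\Psi$. We can thus choose $n$ at the outset so that $2^n>C$. The number of fingerprints is then at most
$$|Q|^{|U|}\,2^{C2^{(k-1)n}}<(2|Q|)^{|U|}=m.$$
So two different functions $\sigma,\sigma'$ have the same fingerprint. Choose $u_0$ with $\sigma(u_0)\ne\sigma'(u_0)$. Put $c=\sigma(u_0)$, and let $\hat c$ be the input word of the round $c$.

**The splice.** We modify only the informed processes. At time $\tau$, each of them starts a second copy of its machine, in the state that it would have after $u\hat w_{\sigma'}$. Its view of $u$ determines this state.

At time $\tau+2\ell$, which is the vote of round $t+4$, each informed process has learnt all summaries up to round $t+2$. If they show that the input after $u$ began with $\hat w_\sigma\hat c$, it switches to the second copy for good. Otherwise it keeps the first.

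The new system is finite. It behaves like $N$ before time $\tau+2\ell$, so the flooding works. All informed processes therefore switch together, and they do so precisely on inputs of the form $u\hat w_\sigma\hat c\gamma$. All other traces are unchanged.

Compare the new trace on $u\hat w_\sigma\hat c\gamma$ with the trace of $N$ on $u\hat w_{\sigma'}\hat c\gamma$. We claim that they agree from time $\tau$ on. At time $\tau$, the uninformed processes and the second copies are in the states that they have in the latter trace. This remains true as long as the traces agree. Moreover, each informed process writes the outputs of its second copy. Before the switch this follows from part 2 of the fingerprint, and afterwards it holds by construction. The claim follows by induction on time.

By part 1 of the fingerprint, the automaton is in the same state at time $\tau$ on both traces. It therefore accepts the new trace, and the new system satisfies $\Psi$.

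Finally, consider the node $u_0\hat w_\sigma$, where $\mathit{all}$ holds for the first time. If the next round is not $c$, then the system behaves like $N$, and by (7) $\mathit{all}$ never holds again. If the next round is $c$, then the system behaves like $N$ after $u_0\hat w_{\sigma'}$. Since $c\ne\sigma'(u_0)$, (7) again shows that $\mathit{all}$ never recurs. So the new system violates $\Phi_{\mathrm{again}}$, a contradiction.

The two cases together give the theorem.

**Theorem 9.** *In a mixed architecture, no LTL formula encodes $\Phi_{\mathrm{again}}$ over finite-state systems, whatever its size and its number of hidden outputs.*

### A Limit for Centralised Architectures

It remains to show that centralised architectures lack the full power of separated ones. Let $r$ read all inputs.

Suppose first that $J=\emptyset$. Systems are then ultimately periodic words. Consider the decidable property that all visible outputs follow one word $0^j1^j0^\omega$ with $j\ge1$. In a model of a proposed encoding with $j>|Q|$, delete a loop of the automaton within the first $j$ steps. This gives a model outside the property.

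Now let $J\ne\emptyset$. Group the input letters into pairs, and call the first pair with a nonempty second letter the *stop*. Let $w$ consist of the first letters of the pairs before the stop. In the tree $T_m$, process $r$ writes $1$ for exactly $\#w\bmod m$ steps directly after the stop. All other output values are $0$. The property $\{T_m:m\ge1\}$ is decidable, since a system for $T_m$ has at least $m$ global states.

Suppose that $\Psi$ encodes it, and take a model with visible tree $T_m$, where $m>|Q|$. For $w\in(2^J)^t$, let $\bar w$ pair each letter of $w$ with $\emptyset$ and end with the stop $(\emptyset,J)$. While $\bar w$ is read, all visible outputs are $0$. So, for a process that does not read all inputs, the state after $\bar w$ is independent of some track of $w$.

By Lemma 8 and $m>|Q|$, there are words $w,w'$ of some length $t>m$ with different residues, such that $\bar w$ and $\bar w'$ lead to the same states of those processes and of the automaton. Let every process that reads all inputs jump, on reading $\bar w$, to the state that it would have after $\bar w'$. The resulting finite system still satisfies $\Psi$.

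Its tree differs from $T_m$, but agrees with $T_m$ at all depths below $2t+2$. Every other $T_{m'}$ already differs from $T_m$ at depth $2\min(m,m')+2<2t+2$. So the tree lies outside the property, a contradiction.

With Proposition 3 and Theorems 6 and 9, this completes the classification.

**Theorem 10 (Trichotomy).** *Consider synchronous finite-state systems over an architecture in which every process has a visible output, and exact LTL encodings with hidden outputs that no process reads.*

1. *If the architecture is centralised, then every CTL\* formula has an encoding, but some decidable property has none.*
2. *If it is separated, then exactly the recursively enumerable properties have encodings.*
3. *If it is mixed, then the CTL formula $\Phi_{\mathrm{again}}$ has no encoding.*

*In particular, all CTL\* formulas have encodings iff the architecture is centralised or separated.*

## 5 Conclusion

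We classified the synchronous architectures in which hidden outputs give an exact reduction from finite-state CTL\* synthesis to LTL synthesis. The reduction exists when one process sees enough to write down the witnesses. It also exists when the processes are independent enough to audit each other, and then it extends to every recursively enumerable property. In all other architectures it fails already for CTL.

Our encoding for separated architectures is not meant to be practical. We do not know whether its exponential growth in system size is necessary for CTL\*. Example 2 shows that some branching properties can be encoded even in mixed architectures, and it would be useful to know which ones. Finally, the second case of Theorem 9 relies on finite memory, so the classification for infinite-state systems remains open.
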